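\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tf}{\widetilde f}
\newcommand{\proofstep}[2]{\par\addvspace{\medskipamount}\noindent
  \underline{\textit{Step~#1: #2.}}\hspace{0.6em}\ignorespaces}

\title{BFGS can converge to a nonstationary point of a smooth function,
but not in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai recently showed that BFGS with Armijo--Wolfe line search can converge,
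from an open set of initializations, to a kink that is not Clarke
stationary. We ask whether the kink is needed, and find that the answer
depends on the dimension. In two variables, every convergent run on a
function with locally Lipschitz gradient has a stationary limit. In three
or more variables, we construct a coercive $C^\infty$ function, arbitrarily
close to a convex one, on which the whole sequence of iterates converges to
a point with nonzero gradient. This happens for an open set of initial
points and inverse-Hessian estimates. In earlier smooth counterexamples,
the iterates cycle or escape to infinity.
\end{abstract}

\section{Introduction and main results}

Suppose that the BFGS method is applied to $f:\R^n\to\R$ and that its
iterates converge. One would like to conclude that the limit is stationary.
For $C^2$ convex functions with bounded sublevel sets and an Armijo--Wolfe
line search, this follows from Powell's theorem \cite{Pow76}. For exact line
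searches, convexity is not needed: Pu and Yu \cite{PY90} proved that a
convergent DFP sequence on a sufficiently smooth function has a stationary
limit, and BFGS generates the same points in that setting \cite{Dix72}.
Newton's method with a line search, on the other hand, can converge to
nonstationary points \cite{BMN04,Mas08}.

BFGS is known to fail on some smooth nonconvex functions, but the iterates
in these examples do not converge. They approach a cycle of distinct points
in the constructions of Dai \cite{Dai02,Dai13} and Mascarenhas
\cite{Mas04,Mas14}, and they escape to infinity with steps of length one in
the construction of Diao \cite{Dia26}.

Convergence to a nonstationary point was recently found for nonsmooth
functions. Lai \cite{Lai26} gave a locally Lipschitz semialgebraic function
on $\R^2$ on which it occurs from an open set of initializations, refuting
an assertion in the challenge of Lewis and Overton \cite{LO13}. Xie
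\cite{Xie26} gave a convex polyhedral example with a prescribed
initialization. Both examples depend on the kink at the limit. The gradient
jumps by a fixed amount across ever shorter steps, and the inverse-Hessian
estimate shrinks to zero.

We ask whether Lai's phenomenon survives when the kink is removed. Near a
nonstationary point of a smooth function the gradient is almost constant,
and the Wolfe condition is designed to prevent an algorithm from stopping in
such a region. We prove that it does so in the plane, and that it can fail
to do so, with positive probability, in every higher dimension. To our
knowledge, no smooth example of a convergent BFGS sequence with
Armijo--Wolfe steps and a nonstationary limit was previously known, even for
a single initialization and freely chosen step sizes.

\subsection{Algorithm and main results}

Algorithm~\ref{alg} is the method studied in \cite{Lai26}. Its line search is
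that of \cite[Algorithm~4.6]{LO13}. A trial step $s$ from a point $x$ with
gradient $g$ is accepted if
\begin{align}
 f(x+s)&<f(x)+c_1g^Ts &&\text{(Armijo)},\label{eq:armijo}\\
 \nabla f(x+s)^Ts&>c_2g^Ts &&\text{(Wolfe)}.\label{eq:wolfe}
\end{align}
With $y=\nabla f(x+s)-g$, the inverse-Hessian estimate $H$ is then replaced by
\begin{equation}\label{eq:update}
 H^+=\Bigl(I-\frac{sy^T}{s^Ty}\Bigr)H\Bigl(I-\frac{ys^T}{s^Ty}\Bigr)
 +\frac{ss^T}{s^Ty}.
\end{equation}

\begin{algorithm}[ht]
\caption{BFGS with doubling/bisection line search}\label{alg}
\begin{algorithmic}[1]
\Require $f$, $x^0\in\R^n$, $H^0\succ0$, and $0<c_1<c_2<1$.
\For{$k=0,1,\ldots$, as long as $g^k=\nabla f(x^k)\ne0$,}
 \State $(\alpha_-,\alpha_+,\alpha)\gets(0,\infty,1)$.
 \While{$s=-\alpha H^kg^k$ violates \eqref{eq:armijo} or \eqref{eq:wolfe}}
  \State $\alpha_+\gets\alpha$ if \eqref{eq:armijo} is violated, and
   $\alpha_-\gets\alpha$ if not.
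  \State $\alpha\gets(\alpha_-+\alpha_+)/2$ if $\alpha_+<\infty$, and
   $\alpha\gets2\alpha_-$ if not.
 \EndWhile
 \State $x^{k+1}\gets x^k+s$; obtain $H^{k+1}$ from \eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mathbb S^n_{++}$ be the set of symmetric positive definite matrices,
and let $\norm{\cdot}_{C^r}$ be the largest supremum norm of a partial
derivative of order at most $r$.

\begin{theorem}\label{thm:main}
For each $n\ge3$ there is a convex coercive function $F\in C^\infty(\R^n)$
with the following property. Given an integer $r\ge0$ and
$\varepsilon\in(0,1/2)$, there exist $f\in C^\infty(\R^n)$ with
$\norm{f-F}_{C^r}\le\varepsilon$ and a nonempty open set
$\mathcal U\subset\R^n\times\mathbb S^n_{++}$ such that, whenever
$(x^0,H^0)\in\mathcal U$ and
\begin{equation}\label{eq:range}
 0<c_1<c_2,\qquad \varepsilon\le c_2\le1-\varepsilon,
\end{equation}
Algorithm~\ref{alg} applied to $f$ generates an infinite sequence that
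converges to a point $\bar x$ with $\norm{\nabla f(\bar x)}\ge1/2$.
\end{theorem}

Thus an arbitrarily small smooth perturbation can destroy the conclusion of
Powell's theorem. The dimension cannot be lowered.

\begin{theorem}\label{thm:plane}
Let $f:\R^2\to\R$ have a locally Lipschitz gradient. Consider an infinite
BFGS sequence with $H^0\succ0$ and any positive step sizes that satisfy
\eqref{eq:wolfe} for a fixed $c_2\in(0,1)$. If $x^k\to\bar x$, then
$\nabla f(\bar x)=0$.
\end{theorem}

\begin{remark}[Random initialization]
The set $\mathcal U$ has positive probability under every law with full
support, including the Gaussian--Wishart law considered in
\cite{LO13,Lai26}. After a linear change of variables, it contains a pair
$(x^0,I)$. The transformed objective then has an open set of failing initial
points for the usual choice $H^0=I$.
\end{remark}

Near the limit, our objective is a small perturbation of
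$x_3/(1+\ell x_1)$. The iterates advance in $x_1$ while staying very close to
one level set. Section~\ref{sec:paths} describes the resulting dynamics.
Section~\ref{sec:collapse} gives five steps after which the state has a
standard form at a much smaller scale. The first of them exploits the fact
that \eqref{eq:wolfe} places no upper bound on the new slope. The five steps
are very sensitive to errors, so Section~\ref{sec:stability} constructs
further steps whose composition has derivative zero.
Section~\ref{sec:realization} alternates the two kinds of steps and realizes
them by one smooth function, and Section~\ref{sec:completion} completes the
proof. Theorem~\ref{thm:plane} is proved in Section~\ref{sec:plane}.

Prescribing the iterates first and interpolating the objective afterwards is
the method of \cite{Dai02,Mas04}. From \cite{Lai26} we take the idea of
choosing the Hessians at the iterates so as to make a run attracting. There,
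four coefficients are certified by interval arithmetic. Here the Hessians
come from a controllability argument, in the spirit of pole assignment by
time-varying output feedback \cite{AW92}, and no computer assistance is
needed. Our quantity $\beta$ below is a directional energy of $H^{-1}$ of the
kind used in \cite{Xie26}.

\section{Construction and proof}\label{sec:proof}

We use two standard facts about BFGS. First, under a substitution $x=a+Tx'$,
$f=\mu f'$ with $T$ invertible and $\mu>0$, the run with
$H'=\mu T^{-1}HT^{-T}$ tests the same step sizes and produces the
corresponding states; compare \cite[Lemma~2.2]{Lai26}. Second, if
$s=-\alpha Hg$ and $s^Ty>0$, then $H^+\succ0$ and
\begin{equation}\label{eq:standard}
 (H^+)^{-1}=H^{-1}-\frac{gg^T}{g^THg}+\frac{yy^T}{s^Ty},\qquad
 \det H^+=\det H\,\frac{s^TH^{-1}s}{s^Ty};
\end{equation}
see \cite[Chapter~6]{NW06}.

Write $x=(u,z)\in\R^{n-1}\times\R$ and identify $w\in\R^{n-1}$ with $(w,0)$.
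A subscript $u$ selects the first $n-1$ coordinates. For $H\succ0$ and a
gradient $g$ with $g_n\ne0$, set
\[
 \gamma=g^THg,\qquad D=-(Hg)_u/\gamma,\qquad P=H_{uu}-\gamma DD^T,\qquad
 \beta=D^TP^{-1}D.
\]
Then
\begin{equation}\label{eq:form}
 (a+\tau g)^TH(a+\tau g)=a^TPa+\gamma(\tau-a^TD)^2
 \qquad(a\in\R^{n-1},\ \tau\in\R).
\end{equation}
Hence, for fixed $g$, the triples $(P,D,\gamma)$ with $P\succ0$ and
$\gamma>0$ parametrize $\mathbb S^n_{++}$, and
\begin{equation}\label{eq:det}
 \det H=\gamma\det P/g_n^2,\qquad (H^{-1})_{nn}=g_n^2(\beta+1/\gamma).
\end{equation}
For a step $s=-\alpha Hg$ with new gradient $g^+=g+y$, define $\delta$,
$w\in\R^{n-1}$, $\eta$ and $\theta$ by
\[
 \delta=\alpha\gamma=-g^Ts,\qquad y=w+\eta g,\qquad
 \theta=s^Ty/\delta=w^TD-\eta .
\]
The Wolfe condition \eqref{eq:wolfe} says that $\theta>1-c_2$.

\begin{lemma}[Reduced update]\label{lem:update}
Suppose that $\theta>0$ and $\eta>-1$. Put $v=w/\theta$ and
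$R=Pv+\delta(\theta-1)D$. Then $u^+=u+\delta D$ and
\begin{gather}
 \gamma^+=v^TPv+\frac{\delta(\theta-1)^2}{\theta},\qquad
 D^+=D-\frac R{\gamma^+},\qquad
 P^+=P+\theta\delta DD^T-\frac{RR^T}{\gamma^+},\label{eq:reduced}\\
 \det P^+=\frac{(1+\eta)^2\delta}{\theta\gamma^+}\det P,\qquad
 (1+\eta)^2\Bigl(\beta^++\frac1{\gamma^+}\Bigr)
 =\beta+\frac{\eta^2}{\theta\delta}.\label{eq:scalars}
\end{gather}
\end{lemma}

\begin{proof}
Let $q=a+\tau g^+$ with $a\in\R^{n-1}$, and put $\sigma=\tau-a^TD$. Then
$q^Ts=\delta(\theta a^TD+(\theta-1)\sigma)$. The vector $q-y\,q^Ts/s^Ty$ is
orthogonal to $s$ and differs from $a+\sigma v$ by a multiple of $g$. The last
term of \eqref{eq:form} vanishes on vectors orthogonal to $s$, so
\eqref{eq:update} gives
\begin{align*}
 q^TH^+q&=(a+\sigma v)^TP(a+\sigma v)
   +\frac\delta\theta\bigl(\theta a^TD+(\theta-1)\sigma\bigr)^2\\
 &=a^T(P+\theta\delta DD^T)a+2\sigma a^TR
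   +\bigl(v^TPv+\delta(\theta-1)^2/\theta\bigr)\sigma^2 .
\end{align*}
Completing the square in $\sigma$ and comparing with \eqref{eq:form} for
$(H^+,g^+)$ proves \eqref{eq:reduced}. Since $g_n^+=(1+\eta)g_n$,
substituting \eqref{eq:det} into \eqref{eq:standard} proves
\eqref{eq:scalars}.
\end{proof}

\subsection{Objectives, paths and rescaling}\label{sec:paths}

Until Section~\ref{sec:completion}, let $n=3$. For $\ell\ge0$ and
$\varphi\in C^\infty(\R^2)$, consider
\begin{equation}\label{eq:family}
 \tf(u,z)=\frac{z+\varphi(u)}{\lambda(u)},\qquad \lambda(u)=1+\ell u_1,
\end{equation}
on the set where $\lambda>0$. Since
$\lambda\nabla\tf=(\nabla\varphi-\ell\tf e_1,\,1)$, this function has no
stationary point. Solving $g^Ts=-\delta$ for the last coordinate of $s$ gives
\begin{equation}\label{eq:line}
\begin{gathered}
 \tf(x+\tau s)-\tf(x)=\frac{b(\tau)-\tau\delta\lambda(u)}{\lambda(u+\tau\delta D)},
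 \\
 b(\tau)=\varphi(u+\tau\delta D)-\varphi(u)-\tau\delta D^T\nabla\varphi(u).
\end{gathered}
\end{equation}
Comparing $\lambda\nabla\tf$ at the two ends of the step gives
\begin{equation}\label{eq:etaw}
 \eta=-\frac{\ell\delta D_1}{\lambda(u^+)},\qquad
 w=\frac{\nabla\varphi(u^+)-\nabla\varphi(u)}{\lambda(u^+)}
  -\ell\,\frac{b(1)-\delta\lambda(u)}{\lambda(u^+)^2}\,e_1 .
\end{equation}
These formulas do not involve $z$. The \emph{state}
$\omega=(u,P,D,\gamma)\in\R^8$ therefore determines both the line-search
decisions and the next state.

We will choose the vectors $w$ first and $\varphi$ afterwards. A \emph{path}
with parameter $\ell$ is a sequence of states $\omega^k$ with $D^k_1>0$, in
which $\omega^{k+1}$ is obtained from $\omega^k$ by Lemma~\ref{lem:update},
using a \emph{control} $(\alpha_k,w^k)$ and the value of $\eta$ in
\eqref{eq:etaw}. We require that $\alpha_k$ be an integer power of two and
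that $\theta_k\ge1$. The \emph{advance} of step $k$ is
$h_k=u_1^{k+1}-u_1^k=\delta_kD^k_1>0$.

Given a path and symmetric $2\times2$ matrices $K^k$, define affine functions
$A_k$ and quadratic functions $\varphi_k$ by $A_0=0$ and
\begin{equation}\label{eq:jets}
\begin{aligned}
 A_{k+1}(u)-A_k(u)&=\Bigl(\lambda(u^{k+1})w^k
  -\frac{\ell\delta_k\lambda(u^k)}{\lambda(u^{k+1})}e_1\Bigr)^T(u-u^{k+1}),\\
 \varphi_k(u)&=A_k(u)+\tfrac12(u-u^k)^TK^k(u-u^k).
\end{aligned}
\end{equation}
Let $\mathcal T_k$ be the map on states given by Lemma~\ref{lem:update} and
\eqref{eq:etaw} with $\alpha=\alpha_k$, where $\varphi$ is taken to be
$\varphi_k$ at the current point and $\varphi_{k+1}$ at the new point. This
map is rational, and it is unchanged if one affine function is added to all
the $A_k$. At $\omega^k$ we have $b(1)=0$ and $w=w^k$, so
$\mathcal T_k(\omega^k)=\omega^{k+1}$ for every choice of the matrices $K^k$.

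Finally, let $a\in\R^2$ satisfy $\lambda(a)>0$, let $M$ be lower triangular
with positive diagonal, and let $\mu>0$. The \emph{rescaling}
\[
 u=a+Mu',\qquad z=\mu\lambda(a)z',\qquad
 \varphi=\mu\lambda(a)\varphi',\qquad \tf=\mu\tf'
\]
preserves the form \eqref{eq:family}, with
\begin{equation}\label{eq:rescale}
 \ell'=\frac{\ell M_{11}}{\lambda(a)},\qquad P'=\mu M^{-1}PM^{-T},\qquad
 D'=\mu M^{-1}D,\qquad \gamma'=\gamma/\mu .
\end{equation}
It leaves $\alpha$, $\theta$ and $\eta$ unchanged, maps paths to paths, and
conjugates the maps $\mathcal T_k$.

\subsection{A five-step collapse}\label{sec:collapse}

For a state with $D_1>0$, complete $P^{-1/2}D/\sqrt\beta$ to an orthonormal
basis. This yields a vector $Q$ with
\[
 \beta P=DD^T+QQ^T,\qquad Q_1\ge0 .
\]
Write $X=D_1$, $Y=Q_1$ and $\Delta=\det P$, so that $X^2+Y^2=\beta P_{11}$.
Steps with $\theta=1$ act on these numbers in closed form.

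\begin{lemma}[Exact steps]\label{lem:exact}
Fix $\alpha$, and suppose that $\rho=1+\eta>0$. For $t\ne0$, define $w$ by
$w^TD=\rho$ and $w^TQ=-\rho t$, and put $Z=tX+Y$. Then $\theta=1$ and
\begin{gather*}
 \rho X^+=\eta X+\frac{tZ}{1+t^2},\qquad
 \rho Y^+=\frac{|t\beta\delta X-\eta Z|}{\sqrt{\beta\delta(1+t^2)}},\qquad
 \rho^2\beta^+=\frac{\beta t^2}{1+t^2}+\frac{\eta^2}\delta,\\
 \gamma^+=\frac{\rho^2(1+t^2)}\beta,\qquad
 \Delta^+=\frac{\beta\delta\Delta}{1+t^2}.
\end{gather*}
\end{lemma}

\begin{proof}
Here $R=Pw=\rho(D-tQ)/\beta$. Lemma~\ref{lem:update} gives the formulas for
$\gamma^+$ and $\Delta^+$, as well as $P^+=V_1V_1^T+V_2V_2^T$ and
$\rho D^+=a_1V_1+a_2V_2$, where
\[
 V_1=\frac{tD+Q}{\sqrt{\beta(1+t^2)}},\qquad V_2=\sqrt\delta\,D,\qquad
 a_1=t\sqrt{\frac\beta{1+t^2}},\qquad a_2=\frac\eta{\sqrt\delta}.
\]
Hence $\rho^2\beta^+=a_1^2+a_2^2$ and $\rho Q^+=\pm(a_1V_2-a_2V_1)$. Taking
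first coordinates gives $X^+$ and $Y^+$.
\end{proof}

We call this the exact step with parameter $t$. Our aim is to make $\beta$
large. By \eqref{eq:scalars}, this needs a step with very small $\delta$, and
hence very large $X$. In the next lemma, a step with huge $\theta$ inflates
$Y$, a second step transfers the growth to $X$, and a third transfers it to
$\beta$. The last two steps restore the shape of the state. As
$\ell\downarrow0$, we write $a\asymp b$ if $a/b$ stays between two positive
constants, and $a\sim b$ if $a/b\to1$.

\begin{lemma}[Collapse]\label{lem:collapse}
There is an absolute integer $N\ge1$ with the following property. Let
$\mathcal K$ be a compact set of states with $D_1>0$, and let $0<\kappa<1$.
For all small $\ell>0$ and each $\omega^0\in\mathcal K$, there is a path
$\omega^0,\ldots,\omega^5$ such that:
\begin{enumerate}
\item[(i)] $10^{4-i}\le h_i<2\cdot10^{4-i}$ for $0\le i\le4$.
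\item[(ii)] A rescaling with $a=u^5$, $M_{11}\le\kappa$, $M_{11}\asymp1$,
$M_{22}\asymp\ell^{1/2}$ and $\mu\asymp\ell^2$ maps $\omega^5$ to
$(0,I,e_1+O(\ell^2),1)$.
\item[(iii)] The states, the controls, $1/\alpha_i$ and $M_{21}$ are
$O(\ell^{-N})$. Take all $K^i=0$, perturb $\omega^0$ by $O(\ell^N)$, and apply
$\mathcal T_0,\ldots,\mathcal T_4$ followed by the same rescaling. Then all the
states, including the rescaled one, and the values of $\theta$ and
$b(1)/\delta$ at each step change by $O(\ell^2)$.
\end{enumerate}
The implied constants may depend on $\mathcal K$ and $\kappa$.
\end{lemma}

\begin{proof}
At each step, let $\alpha_i$ be the power of two for which (i) holds. Then
$\delta_i\asymp1/X_i$ and $-\eta_i\asymp\ell$. We choose the vectors $w^i$ so
as to obtain the following orders, in the sense of $\asymp$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$i$&$X_i$&$Y_i$&$\beta_i$&$\gamma_i$&$\Delta_i$\\
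\midrule
1&$1$&$\ell^{-4}$&$1$&$\ell^{-16}$&$\ell^{24}$\\
2&$\ell^{-4}$&$\ell^{-3}$&$1$&$1$&$\ell^{24}$\\
3&$\ell^{-2}$&$\ell^{-9/2}$&$\ell^{-2}$&$1$&$\ell^{28}$\\
4&$\ell^{34}$&$\ell^{-2}$&$\ell^{-2}$&$\ell^{-3}$&$\ell^{33}$\\
5&$\ell^{-2}$&$\ell^{16}$&$\ell^{-2}$&$\ell^{2}$&$\ell^{-3}$\\
\bottomrule
\end{tabular}
\end{center}

\proofstep{1}{A large final slope}
Set $\theta=\ell^{-8}$, and define $w^0$ by $(w^0)^TD=\theta+\eta$ and
$(w^0)^TQ=\theta^2$. Then $\gamma_1\asymp\theta^2$ and $R=O(\theta)$.
Lemma~\ref{lem:update} gives
\[
 D^1=D^0+O(\theta^{-1}),\qquad P^1_{11}=\theta\delta_0X_0^2+O(1),\qquad
 \beta_1\sim\beta_0,\qquad\Delta_1\asymp\theta^{-3}.
\]
With $Y_1^2=\beta_1P^1_{11}-X_1^2$, this is row~1. The other four steps are
exact, and we read their effect from Lemma~\ref{lem:exact}.

\proofstep{2}{Increasing $X$}
Take $t=1$. Then $Z\asymp\ell^{-4}$ and $\beta_1\delta_1\asymp1$, which gives
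row~2.

\proofstep{3}{Increasing $\beta$}
Now $\delta_2\asymp\ell^4$. As a function of $t$, the number $X_3$ is negative
for $t$ near zero and of order $\ell^{-4}$ at $t=1$. Choose $t\in(0,1)$ so
that
\[
 X_3=\frac{\kappa^2}{100}\,\frac{\eta_2^2}{\delta_2}\asymp\ell^{-2}.
\]
Then $t^2X_2+tY_2\asymp|\eta_2|X_2\asymp\ell^{-3}$, so $t\asymp\ell^{1/2}$ and
$Z\asymp\ell^{-7/2}$. The terms containing $\eta_2$ dominate the formulas for
$Y_3$ and $\beta_3$. This gives row~3 and $X_3/\beta_3\sim\kappa^2/100$.

\proofstep{4}{Reducing $X$ and $Y$}
At $t=-Y_3/X_3$ we have $X_4<0$, while at $t=-2Y_3/X_3$ we have
$X_4\sim X_3/2$. Choose $t$ between these values so that $X_4=\ell^{34}$. Then
$|t|\asymp\ell^{-5/2}$, $|Z|\le|t|X_3$ and $\beta_3\delta_3\asymp1$. Hence
\[
 \beta_4\sim\beta_3,\qquad Y_4^2\sim\beta_3\delta_3X_3^2=\beta_3h_3X_3,
\]
and row~4 follows.

\proofstep{5}{Restoring the determinant}
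Take $t=1$. Since $\beta_4\delta_4\asymp\ell^{-36}$ and $Z\sim Y_4$, we obtain
row~5, together with
\[
 X_5\sim Y_4/2,\qquad\beta_5\sim\beta_4/2,\qquad
 \beta_5\gamma_5=1+O(\ell^{38}).
\]

\proofstep{6}{Rescaling}
Let $a=u^5$, $\mu=\gamma_5$ and $MM^T=\gamma_5P^5$. Then $u'=0$, $P'=I$ and
$\gamma'=1$. Also $\norm{D'}^2=\beta_5\gamma_5$ and
$(D'_1)^2=\beta_5\gamma_5X_5^2/(X_5^2+Y_5^2)$, so $D'=e_1+O(\ell^{18})$.
Steps~3--5 give
\[
 M_{11}^2=\frac{\gamma_5(X_5^2+Y_5^2)}{\beta_5}\sim\frac{Y_4^2}{\beta_4^2}
 \sim\frac{h_3\kappa^2}{100},\qquad
 M_{22}^2=\frac{\gamma_5^2\Delta_5}{M_{11}^2}\asymp\ell .
\]
Since $10\le h_3<20$, this proves (ii).

\proofstep{7}{Sensitivity}
We have $\norm Q^2\le\beta\norm P$, $\norm{P^{-1}}=\norm P/\Delta$ and
$\beta Pw=(w^TD)D+(w^TQ)Q$. By the table and \eqref{eq:reduced}, induction on
$i$ shows that all the data of the path and the rescaling are
$O(\ell^{-N_0})$ for an absolute $N_0$. The quantities in (iii) are computed
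from these data and the initial state by a fixed number of arithmetic
operations. The divisors are $\lambda$, $\theta$, $\gamma$, $\delta$, $M_{11}$
and $M_{22}$, whose unperturbed values are at least a constant times $\ell^4$.
Each operation therefore multiplies an error that is a sufficiently high
power of $\ell$ by at most a constant times an absolute power of $1/\ell$.
This proves (iii) for a large absolute $N$.
\end{proof}

\subsection{Stabilization by the choice of Hessians}\label{sec:stability}

In this subsection $\ell=0$, so $\eta=0$ and the gradient is $g=(p,1)$ with
$p^+=p+w$. We work with the extended state $\xi=(\omega,p)$, which is
equivalent to $(u,p,H)$. At a state with $D_1>0$, call a control
\emph{admissible} if
\[
 \alpha\in\{1,2,4,\ldots\},\qquad\theta=w^TD>1,\qquad D_1^+>0 .
\]
For each such $\alpha$, the admissible vectors $w$ form an open set. It is
nonempty: the exact step with $t=1$ has $X^+=(X+Y)/2>0$, and we may lengthen
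its $w$ slightly.

A \emph{variation} along an admissible path is a solution
$(\dot\xi^k,\dot w^k)$ of the linearized recursion, with the step sizes held
fixed. A finite path is \emph{controllable} if every initial tangent vector is
joined to every final tangent vector by a variation.

\begin{lemma}[Controllability]\label{lem:control}
For a fixed admissible control, the derivative of $\xi\mapsto\xi^+$ is
invertible. Every extended state with $D_1>0$ starts a controllable
admissible path.
\end{lemma}

\begin{proof}
\proofstep{1}{Reversing a step}
Put $E=H^{-1}-gg^T/\gamma$. This matrix is positive semidefinite, and its
kernel is spanned by $s$. Since $H^{-1}=E+gg^T/\gamma$, we may use
$(u,p,\gamma,E)$ as coordinates for $\xi$. Here $E$ varies in the
five-dimensional manifold of positive semidefinite matrices of rank two,
whose tangent space is given by $s^T\dot Es=0$. By the secant equation and
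\eqref{eq:standard}, $\xi$ is recovered from $\xi^+$ and the control through
\[
 p=p^+-w,\quad s=H^+w,\quad u=u^+-s_u,\quad\gamma=-\frac{g^Ts}\alpha,\quad
 E=(H^+)^{-1}-\frac{ww^T}{w^Ts}.
\]
This proves the first assertion.

Keep $\xi^+$ fixed in these formulas and differentiate in $w$. Let
$\nu\in\R^2$ be nonzero and orthogonal to $D$. The choices $\dot w=-w$ and
$\dot w=-\nu$ give two one-step variations with $\dot\xi^+=0$:
\begin{align}
 &\dot u=\alpha\gamma D,\qquad\dot p=w,\qquad
  \dot\gamma=-(1+w^TD)\gamma,\qquad\dot E=0,\label{eq:var1}\\
 &\dot u=P\nu-(v^TP\nu)D,\qquad
  \dot E=\frac{\nu w^T+w\nu^T}{\alpha\gamma\,w^TD}.\label{eq:var2}
\end{align}
We will not need $\dot p$ and $\dot\gamma$ for the second one.

\proofstep{2}{Obstructions vanish}
Call a linear form $\Lambda$ on the tangent space at $\xi$ an
\emph{obstruction} if $\Lambda(\dot\xi^0)=0$ for every variation that ends at
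zero, along every admissible path from $\xi$. We claim that every obstruction
is zero.

Apply $\Lambda$ to \eqref{eq:var1}. For fixed $\alpha$, the result is affine in
$w$ and vanishes on an open set, so it vanishes for all $w$. Comparing
$\alpha=1$ and $\alpha=2$ gives
\begin{equation}\label{eq:obstruction}
 \Lambda_u(D)=0,\qquad\Lambda_\gamma=0,\qquad\Lambda_p=0 .
\end{equation}
In the same way, \eqref{eq:var2} gives
$\alpha\gamma(w^TD)\Lambda_u(P\nu)+\Lambda_E(\nu w^T+w\nu^T)=0$ for all $w$ and
for $\alpha=1,2$, so both terms vanish. The vectors $D$ and $P\nu$ are
independent because $\nu^TP\nu>0$. Hence $\Lambda_u=0$. The matrices
$\nu w^T+w\nu^T$ with $w\in\R^2$ are exactly the tangent vectors with
$\dot Ee_3=0$. Therefore $\Lambda(\dot\xi)=m^T\dot Ee_3$ for some $m\in\R^3$.

Now take any admissible step, and transport $\Lambda$ by its invertible
derivative. The result is an obstruction at $\xi^+$. Since
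$Ee_3=(H^+)^{-1}e_3$, it is the differential of
$m^T(E^+e_3+g^+/\gamma^+)$. By \eqref{eq:obstruction} at $\xi^+$, its $p$- and
$\gamma$-components vanish. Thus $m_1=m_2=0$ and $m^Tg^+=0$, so $m=0$.

\proofstep{3}{A single path}
Among finite admissible paths from $\xi$, choose one that maximizes the
dimension of the space $S$ of initial vectors of variations ending at zero.
Suppose that a nonzero form $\Lambda$ vanishes on $S$. Its transport to the end
of the path is not an obstruction, by Step~2. Hence some extension of the
path carries a variation that ends at zero and has $\Lambda(\dot\xi^0)\ne0$.
This extension enlarges $S$, a contradiction. So every initial vector can be
steered to zero. By linearity and invertibility, the path is controllable.
\end{proof}

An objective cannot choose $\dot w$ freely, since its gradient depends only on
the position: it imposes $\dot p^k=K^k\dot u^k$. For a single variation with
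$\dot u^k\ne0$, however, this is no restriction. We therefore remove the
errors one direction at a time.

\begin{lemma}[A path with derivative zero]\label{lem:zero}
Every state $\omega^0$ with $D_1>0$ starts an admissible path
$\omega^0,\ldots,\omega^T$ for which there are symmetric matrices $K^k$, with
$K^0=K^T=0$, such that $\mathcal T_{T-1}\circ\cdots\circ\mathcal T_0$ has
derivative zero at $\omega^0$.
\end{lemma}

\begin{proof}
It suffices to make the derivative vanish on one given vector
$\dot\omega^0\ne0$. Indeed, appending such a path for a vector in the range of
the current derivative lowers its rank, and eight repetitions give rank zero.
Put $\dot\xi^0=(\dot\omega^0,0)$. We use the following consequence of
\eqref{eq:reduced}:
\begin{equation}\label{eq:direction}
 \gamma^+D^+=(v^TPv)D-Pv-\delta D+\frac{\delta D}{w^TD},\qquad v=\frac w{w^TD}.
\end{equation}
Only the last term changes when $w$ is multiplied by a positive number.

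\proofstep{1}{The error reaches the position}
We claim that, along some admissible path, the variation with all
$\dot w^k=0$ has $\dot u^{T_1}\ne0$ at some time $T_1\ge1$. Suppose not. Since
$u^+=u+\alpha\gamma D$, the variation of $\gamma D$ then vanishes at all times
$k\ge1$ on all admissible paths. At such a time, the variation of
\eqref{eq:direction} vanishes for an open set of $w$. Scaling $w$ shows that
the variation of its last term vanishes separately. Thus $w^T\dot D=0$ on that
open set, so $\dot D=0$ and $\dot\gamma=0$. This holds at time $k+1$ as well.
Hence \eqref{eq:reduced} gives $v^T\dot Pv=0$ for an open set of $w$, and
$\dot P=0$. We conclude that $\dot\xi^1=0$, contrary to the invertibility in
Lemma~\ref{lem:control}.

\proofstep{2}{Steering with nonzero position errors}
Extend the path by two controllable pieces, on time intervals $[T_1,T_2]$ and
$[T_2,T]$. Let $\mathcal V$ be the affine space of variations that start at
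$\dot\xi^0$, have $\dot w^k=0$ for $k\le T_1-2$, and end at $\dot\xi^T=0$. It
is nonempty. We show that $\dot u^k$ does not vanish identically on
$\mathcal V$ for any $k$ with $T_1\le k<T$.

For $k=T_1$, this is Step~1, since $\dot w^{T_1-1}$ does not affect
$\dot u^{T_1}$. For $T_1<k\le T_2$, add $w^{k-2}$ to $\dot w^{k-2}$ and restore
the final condition using the last piece. By \eqref{eq:direction}, this
changes $\dot u^k$ by a nonzero multiple of $D^{k-2}$. For $T_2<k<T$, the path
on $[T_1,k]$ is controllable. We may therefore add a variation that is zero up
to time $T_1$, equals \eqref{eq:var1} at time $k$, and is zero afterwards. This
also changes $\dot u^k$.

\proofstep{3}{The Hessians}
A real affine space is not a finite union of proper affine subspaces. So some
element of $\mathcal V$ has $\dot u^k\ne0$ for all $T_1\le k<T$. For these
$k$, choose a symmetric $K^k$ with $K^k\dot u^k=\dot p^k$. For the other $k$ we
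have $\dot p^k=0$, and we set $K^k=0$. Then
$\dot w^k=K^{k+1}\dot u^{k+1}-K^k\dot u^k$, which is the linearization of
\eqref{eq:etaw}. Hence the derivative of $\mathcal T_k$ maps $\dot\omega^k$ to
$\dot\omega^{k+1}$, and $\dot\omega^T=0$.
\end{proof}

\subsection{Realizing the path by a smooth objective}\label{sec:realization}

\begin{proposition}[Realization]\label{prop:realization}
For every sufficiently small $\ell_0>0$, there are a function $\tf$ of the
form \eqref{eq:family} with $\ell=\ell_0$ and a point $x_*=(\bar u,\bar z)$,
with $\bar u_1>0$ and $\tf(x_*)=0$, that have the following property. For each
$\varepsilon\in(0,1/2)$ and each small closed ball $\mathcal N$ centered at
$x_*$, there is a nonempty open set of initializations from which
Algorithm~\ref{alg}, with any parameters in \eqref{eq:range}, generates an
infinite convergent sequence in $\mathcal N$. Every trial point outside
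$\mathcal N$ has $\lambda>0$ and a larger value of $\tf$ than the current
iterate.
\end{proposition}

\begin{proof}
\proofstep{1}{The infinite path}
Let $N$ be as in Lemma~\ref{lem:collapse}. Starting from $(0,I,e_1,1)$,
concatenate $N$ paths from Lemma~\ref{lem:zero}, and call the result the model
path. Let $\mathcal K$ be a compact neighborhood of its last state on which
$D_1>0$. Put $L=3\cdot10^4+\max_{\mathcal K}u_1$, and choose $\kappa\in(0,1)$
with $L\kappa/(1-\kappa)\le1/2$.

A \emph{block} with parameter $\ell>0$ starts at a state $(0,I,D,1)$ with
$\norm{D-e_1}\le\ell$. Its first part uses the controls and the matrices $K^k$
of the model path. By smooth dependence on $\ell$ and $D$, it stays within
$O(\ell)$ of that path. For small $\ell$ it is therefore a path that ends in
$\mathcal K$. The second part consists of the five steps of
Lemma~\ref{lem:collapse}, with $K^k=0$. The rescaling in that lemma gives a
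parameter $\ell'$ with $\ell'\asymp\ell$ and $\ell'\le\kappa\ell$, and a state
that can start a block with parameter $\ell'$.

For small $\ell_0$ we thus obtain blocks $j=0,1,\ldots$, whose parameters
$\ell_j$ lie between two decreasing geometric sequences. Undoing the
rescalings gives one infinite path with parameter $\ell_0$. From now on
$\ell_0$ is fixed, $j$ denotes the block that contains step $k$, and all
asymptotics are as $j\to\infty$.

In the coordinates of block $j$, the later blocks have total advance at most
$L\sum_{i\ge1}\kappa^i\le1/2$. So $u_1^k$ increases to a finite limit
$\bar u_1$, and Lemma~\ref{lem:collapse}(i) gives
\begin{equation}\label{eq:overshoot}
 \bar u_1\le u_1^{k+1}+h_k/2
 \qquad\text{for every step $k$ in the second part of a block.}
\end{equation}

\proofstep{2}{Decay of the data}
Call a quantity \emph{negligible} if it is $O(e^{-cj^2})$ for some $c>0$.
Multiplication by a fixed power of $1/\ell_j$ preserves this property. The
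coordinates of block $j$ are related to the original ones by
\[
 u=a^j+M^ju',\qquad\tf=\mu_j\tf',\qquad
 M^j=\begin{pmatrix}m_j&0\\d_j&q_j\end{pmatrix}.
\]
Since $\lambda(a^j)\asymp1$, we have $m_j\asymp\ell_j$ by \eqref{eq:rescale},
and hence $h_k\asymp\ell_j$ in the original coordinates.
Lemma~\ref{lem:collapse}(ii) gives $q_{j+1}/q_j\asymp\ell_j^{1/2}$ and
$\mu_{j+1}/\mu_j\asymp\ell_j^2$. Thus $q_j$ and $\mu_j/q_j^2$ are negligible.
So is
\[
 \frac{d_{j+1}}{m_{j+1}}-\frac{d_j}{m_j}=\frac{q_j\,O(\ell_j^{-N})}{m_{j+1}} .
\]
It follows that $\norm{M^j}=O(\ell_j)$ and $\norm{(M^j)^{-1}}=O(1/q_j)$.

Within block $j$ we have $u_1'=O(1)$ and $u_2'=O(\ell_j^{-N})$, so
$\norm{u^k-a^j}=O(\ell_j)$. Hence $u^k$ converges to a point $\bar u$, with
$\norm{u^k-\bar u}=O(\ell_j)$. The coefficients in \eqref{eq:jets} are bounded
by a power of $1/\ell_j$ in block coordinates, and
$\mu_j\norm{(M^j)^{-1}}^2$ is negligible. Therefore, in the original
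coordinates, $\delta_k$, $K^k$ and the coefficients of $A_{k+1}-A_k$ are
negligible. In particular, $A_k$ converges to an affine function $A_\infty$,
and the coefficients of $A_\infty-A_k$ are negligible.

\proofstep{3}{The function $\varphi$}
Choose $\tau_0\in(0,1/4)$ so that $\tau_0h_k\le h_{k-1}/4$ for all $k\ge1$ and
$2\tau_0\le1/\alpha$ for every step size $\alpha$ of the model path. Take three
$C^\infty$ functions on $\R$:
\begin{itemize}
\item $\psi$, equal to $0$ on $(-\infty,2/3]$ and to $1$ on $[3/4,\infty)$;
\item $\chi$, equal to $1$ near zero and supported in $(-\tau_0,\tau_0)$;
\item $W$, nondecreasing, with $W(t)=0$ for $t\le0$ and
$W(t)=\exp(-|\log t|^{3/2})$ for $0<t\le1/2$.
\end{itemize}
Define
\[
 \varphi(u)=W(u_1-\bar u_1)+\sum_{k\ge0}\Bigl[
 \psi\Bigl(\frac{u_1-u_1^k}{h_k}\Bigr)(A_{k+1}-A_k)(u)
 +\chi\Bigl(\frac{u_1-u_1^k}{h_k}\Bigr)(\varphi_k-A_k)(u)\Bigr].
\]
On a compact set, each derivative of the $k$th term is negligible, by Step~2.
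Hence $\varphi\in C^\infty(\R^2)$. Writing $u_1=u_1^k+\tau h_k$, we have
\begin{equation}\label{eq:pieces}
\begin{aligned}
 \varphi&=A_k+\chi(\tau)(\varphi_k-A_k)&&\text{for }-\tau_0\le\tau\le2/3,\\
 \varphi&=A_\infty+W(u_1-\bar u_1)&&\text{for }u_1\ge\bar u_1 .
\end{aligned}
\end{equation}
Let $\tf$ be given by \eqref{eq:family}, and put
$x_*=(\bar u,-\varphi(\bar u))$.

\proofstep{4}{Nearby states follow the path}
Work in the coordinates of block $j$. Take a state within distance $\ell_j$ of
the first state of the block, and apply the maps $\mathcal T_k$. On each of the
$N$ pieces of the first part, the composed map depends smoothly on the state,
on $\ell$ and on the coefficients in \eqref{eq:jets}. These are within
$O(\ell_j)$ of the model values, at which the derivative in the state is zero.
Each piece therefore multiplies the error by $O(\ell_j)$. So the error is
$O(\ell_j)$ throughout the first part and $O(\ell_j^{N+1})$ at its end.

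By Lemma~\ref{lem:collapse}(iii), the error is $O(\ell_j^2)$ in the second part
and after rescaling. For large $j$ this is less than $\ell_{j+1}$, so the
argument applies to all later blocks. At every step of the perturbed
sequence,
\begin{equation}\label{eq:track}
 u_1=u_1^k+O(\ell_j)h_k,\qquad\theta\ge1-O(\ell_j),\qquad
 b(1)=O(\ell_j)\delta .
\end{equation}
By \eqref{eq:pieces}, $\varphi=\varphi_k$ near its $k$th point. The perturbed
sequence is thus the BFGS sequence for $\tf$ with step sizes $\alpha_k$.

\proofstep{5}{Line-search decisions}
We show that the line search returns $\alpha_k$ when $j$ is large, uniformly
over \eqref{eq:range}. Let $s$ be the step with size $\alpha_k$, so that a
trial size $\alpha$ gives the point $x+\tau s$ with $\tau=\alpha/\alpha_k$. By
\eqref{eq:line} and \eqref{eq:track}, the trial $\tau=1$ decreases $\tf$ by
$(1+O(\ell_j))\delta>c_1\delta$ and has $\theta>1-c_2$. It passes both tests.
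It remains to examine the earlier trials.

Suppose that $\alpha_k>1$, and let
$\tau\in\{1/\alpha_k,2/\alpha_k,\ldots,1/2\}$. In the second part of a block,
$K^k=0$, so $b$ vanishes near $\tau$ by \eqref{eq:pieces}. In the first part,
$\tau\ge2\tau_0$, so $\varphi=A_k$ near the trial point. In block coordinates,
$b(\tau)$ and $b'(\tau)$ are then $O(\ell_j)$, while $\tau\delta\asymp1$. In
both cases \eqref{eq:line} gives
\[
 \tf(x+\tau s)-\tf(x)=-(1+O(\ell_j))\tau\delta,\qquad
 \nabla\tf(x+\tau s)^Ts=-(1+O(\ell_j))\delta .
\]
The Armijo test holds and the Wolfe test fails. The search therefore doubles
the step size until it reaches $\alpha_k$.

Suppose that $\alpha_k<1$, which happens only in the second part of a block.
Let $\tau\in\{1/\alpha_k,\ldots,4,2\}$ and $\hat u=u+\tau\delta D$, in the
original coordinates. By \eqref{eq:overshoot} and \eqref{eq:track},
$\hat u_1\ge\bar u_1+h_k/4$. Also $\tau$ and $\norm{\hat u}$ are
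$O(\ell_j^{-N})$. By \eqref{eq:pieces},
\[
 b(\tau)-\tau\delta\lambda(u)\ge
 W(h_k/4)+(A_\infty-A_k)(\hat u)-\tau\delta\lambda(u).
\]
The first term on the right is at least $\exp(-Cj^{3/2})$ for a constant $C$,
and the other two are negligible. Hence $\tf(x+\tau s)>\tf(x)$ by
\eqref{eq:line}. The Armijo test fails, and the search halves the step size
until it reaches $\alpha_k$.

\proofstep{6}{Convergence}
Fix a large $J$. Consider the pairs $(x,H)$ with $|\tf(x)|<\ell_J$ whose state,
in the coordinates of block $J$, is at distance less than $\ell_J$ from the
first state of that block. They form a nonempty open set, and Steps~4 and~5
apply to the run from any of them. In block $j$, this run satisfies
$\norm{u-\bar u}=O(\ell_j)$, and its decrease in $\tf$ is negligible. So $u$
and $\tf$ converge along the run, and so does $z=\lambda\tf-\varphi$. All
iterates lie within $O(\ell_J)$ of $x_*$, hence in $\mathcal N$ for large $J$.
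The trial points with $\tau\le1$ lie in $\mathcal N$ by convexity, and those
with $\tau>1$ were treated in Step~5.
\end{proof}

\subsection{Completion of the main proof}\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\proofstep{1}{Higher dimensions}
For $n>3$, write $x=(x',x'')$ with $x'\in\R^3$, and regard $\tf$ as a function
of $x$ that does not depend on $x''$. Put $C=H^0_{x''x'}(H^0_{x'x'})^{-1}$. The
substitution $x''\mapsto x''-Cx'$ preserves $\tf$ and makes $H^0$ block
diagonal, and the update preserves this form. Hence $x'$ follows the
three-dimensional run with initial matrix $H^0_{x'x'}$, and $x''-Cx'$ is the
same at all trial points. Requiring $C$ and the initial $x''$ to be small
extends Proposition~\ref{prop:realization} to $\R^n$.

\proofstep{2}{The objective}
Fix a convex function $G\in C^\infty(\R^n)$ that is nonnegative, vanishes on
the unit ball, and satisfies $G(x)\ge3\norm x$ for $\norm x\ge2$. Then
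$F(x)=x_3+G(x)$ is convex and coercive. Fix also a smooth function $\zeta$
that equals one for $\norm x\le2$ and zero for $\norm x\ge3$.

Apply Proposition~\ref{prop:realization} with $\ell_0<1/4$. Translate $z$, and
rescale with $a=\bar u$, $M=I$ and a large $\mu$. This moves $x_*$ to the
origin and gives
\[
 \tf(x)=\frac{x_3+c\,\widehat\varphi(x_1,x_2)}{1+\ell x_1},\qquad
 0<\ell\le\ell_0,
\]
where $\widehat\varphi$ is a fixed smooth function and $c>0$ is as small as we
wish. Set
\[
 f=F+\zeta\cdot(\tf-x_3).
\]
Choosing first $\ell_0$ and then $c$ small enough gives
$\norm{f-F}_{C^r}\le\varepsilon$.

\proofstep{3}{The runs}
On the unit ball, $f=\tf\le3/2$. For $\norm x\le2$ we have $f=\tf+G\ge\tf$,
and for $\norm x\ge2$ we have $f>3$. Let $\mathcal N$ be the ball of radius
$1/2$, and let $\mathcal U$ be the open set given by
Proposition~\ref{prop:realization}. At trial points in $\mathcal N$, the
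functions $f$ and $\tf$ have the same values and gradients. At all other trial
points, both fail the Armijo test. By induction, the runs on $f$ and $\tf$
coincide. They converge to a point $\bar x\in\mathcal N$, where
$\partial_3f(\bar x)=1/(1+\ell\bar x_1)\ge1/2$.
\end{proof}

\section{The planar case}\label{sec:plane}

The collapse began by using a large $\theta$ to inflate $P$. When $P$ is a
scalar, a large $\theta$ can only reduce it. This leads to a decreasing
potential.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Suppose that $\nabla f(\bar x)\ne0$. After a linear change of variables,
$\nabla f(\bar x)=e_2$. We use Lemma~\ref{lem:update} with $n=2$, take $k$
large, and omit the index. Constants are independent of $k$.

\proofstep{1}{One-step estimates}
We have $g_2\to1$, and $w$ and $\eta$ are $O(\norm s)$, so they tend to zero.
Since $wD=\theta+\eta$ and $\theta>1-c_2$, it follows that $|D|\to\infty$. Put
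$h=|s_1|=\delta|D|$ and $\sigma=s^Ty=\theta\delta$; both tend to zero. From
$g^Ts=-\delta$ we get $\norm s=O(h)$, and hence $\eta=O(h)$. Define
\[
 \Phi=g_2^2\beta+P .
\]
As $\beta P=D^2$, we have $\Phi\ge|D|\to\infty$. Lemma~\ref{lem:update} gives
\begin{gather}
 \gamma^+=\frac{(1+\eta/\theta)^2}\beta+\sigma\Bigl(1-\frac1\theta\Bigr)^2,
 \qquad P^+=\frac{(1+\eta)^2\sigma}{\theta^2\gamma^+}\,P,\label{eq:plane1}\\
 (g_2^+)^2\beta^+=g_2^2\beta-\frac{(g_2^+)^2}{\gamma^+}
 +O\Bigl(\frac{h^2}\sigma\Bigr).\label{eq:plane2}
\end{gather}
In particular, $\gamma^+\ge1/(2\beta)$ and $\gamma^+=O(1/\beta+\sigma)$. If
$\theta\ge3$, then \eqref{eq:plane1} gives
$P^+\le(1+\eta)^2P/(\theta-1)^2\le P$. If $\theta<3$, then \eqref{eq:reduced}
gives $P^+\le P+\sigma D^2=P+\theta^2h^2/\sigma$. In both cases,
\begin{equation}\label{eq:plane3}
 P^+\le P+9h^2/\sigma .
\end{equation}

\proofstep{2}{The potential decreases}
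Suppose first that $\sigma\beta\ge(1-c_2)^2/8$. Then $\gamma^+=O(\sigma)$. By
\eqref{eq:plane2} and \eqref{eq:plane3}, there is a constant $c>0$ with
\[
 \Phi^+\le\Phi-\bigl(c-O(h^2)\bigr)/\sigma\le\Phi-1 .
\]
Suppose instead that $\sigma\beta<(1-c_2)^2/8$. Then $\gamma^+=O(1/\beta)$, and
\eqref{eq:plane1} gives $P^+\le4\sigma\beta P/(1-c_2)^2\le P/2$. Moreover,
$h^2/\sigma=h|D|/\theta=O(h\Phi)$. By \eqref{eq:plane2}, there is a constant
$c'>0$ with
\[
 \Phi^+\le\bigl(1-c'+O(h)\bigr)\Phi\le\Phi-1 .
\]
Thus the positive quantity $\Phi$ decreases by at least one at every late
step, which is impossible.
\end{proof}

\section{Concluding remarks}

The planar example of \cite{Lai26} has no counterpart with Lipschitz gradient.
With one more variable, convergence of the BFGS iterates is no longer evidence
of stationarity, even when the objective is $C^\infty$ and nearly convex and
the initialization is random.

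The construction has several limits. Our objective is built from flat cutoff
functions, so it is neither analytic nor semialgebraic, and
Theorem~\ref{thm:main} does not contain Lai's theorem. The first step of each
collapse violates the strong Wolfe condition, so the theorem concerns the weak
condition \eqref{eq:wolfe} only. Finally, the argument assumes exact arithmetic
and gives no useful lower bound on the probability of $\mathcal U$. How large
can that probability be for a smooth objective?

\end{document}
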